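# Optimal Convergence Rates for Augmentation with a Nearly Invariant Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saad's residual bound for a Krylov subspace augmented by a subspace $\mathcal W$ levels off at the gap $\epsilon$ between $A\mathcal W$ and an invariant subspace $U$. We determine what any method can achieve under this hypothesis, given $\mathcal W$, $A\mathcal W$ and $m$ further products with $A$. Let $A$ be Hermitian positive definite, let $U$ belong to its $p=\dim\mathcal W$ smallest eigenvalues, and let $\kappa$ bound the condition number on $U^\perp$. The best bound on the $A$-norm error that is independent of the dimensions is exactly the Chebyshev bound for an explicit condition number $\kappa_*(\kappa,\epsilon)$. A preconditioned iteration achieves it for all $p$. No deterministic method improves on it when $p\ge 2m+3$, and the gain from randomization vanishes as $p/m^2\to\infty$. For a class of non-Hermitian matrices we find the optimal dimension-independent rate in the limit of a tight cluster at the origin.

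## 1 Introduction

A Krylov solver for $Ax=b$ is often accelerated by adding to its search space an approximation $\mathcal W$ to the invariant subspace $U$ of the eigenvalues nearest zero [8, 16]. Saad [13] analyzed this technique under the hypothesis

$$\Theta(U,A\mathcal W)\le\epsilon, \tag{1}$$

where $\Theta$ is the gap between subspaces. Suppose that $A$ is positive definite, that $U$ belongs to the $p$ smallest eigenvalues, and that $\kappa=\lambda_n/\lambda_{p+1}$. His Corollary 3.4 bounds the minimal residual over $K_m+\mathcal W$ by

$$\|r\|_2\le\|b\|_2\sqrt{\frac1{T_m^2(\gamma(\kappa))}+\epsilon^2},\qquad \gamma(\kappa)=\frac{\kappa+1}{\kappa-1}. \tag{2}$$

The second term does not decrease with $m$. We ask for the best bound that can be stated in terms of $m$, $\kappa$ and $\epsilon$ when $\mathcal W$ may be used in any way at all. The answer is governed by

$$\kappa_*=\frac{(\chi+1)^2}{4\chi},\qquad \chi=2\kappa-1+2\sqrt{\frac{\kappa(\kappa-1)}{1-\epsilon^2}}. \tag{3}$$

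With $A\mathcal W$ known and $m$ further products allowed, the best such bound on the relative $A$-norm error is $1/T_{m+1}(\gamma(\kappa_*))$. The same holds for the residual, up to a factor $(1-\epsilon^2)^{-4}$. The upper bound is valid for every $p$, and the matching lower bound requires $p\ge2m+3$. For smaller $p$ and fixed $\kappa,\epsilon$, we show that the best deterministic method loses a factor exponential in $p$ against exact deflation, but we do not find the exact constant. Section 4 treats a non-Hermitian class, where the loss in rate is of first order in $\epsilon$.

Later work on inexact subspaces gives upper bounds for particular algorithms. For deflated CG [11, 14], Kahl and Rittich [6] bound the effective condition number in terms of the perturbation of $\mathcal W$ and the full condition number of $A$. Spectral and deflation preconditioners are studied in [5, 15], and recycled GMRES is analyzed under a hypothesis like (1) in [12]. Lower bounds for all algorithms are known when no subspace is supplied [3, 9]. We know of none under (1). Our way of hiding a matrix from an algorithm comes from [1, 9], and our preconditioner is a classical extremal extension [7]. The contributions here are the sharp analysis of that preconditioner under (1) and the families of matrices that establish optimality.

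We use the notation of [13] and take $x_0=0$. Thus $K_m=\operatorname{span}\{b,\dots,A^{m-1}b\}$, $\mathbb P_k$ is the space of polynomials of degree at most $k$, and $T_k$ is the Chebyshev polynomial. We write $\|v\|_B^2=v^HBv$, and $\preceq$ is the semidefinite order. Throughout,

$$\kappa>1,\qquad 0<\epsilon=\sin\theta<1,\qquad t=\tan\theta .$$

The components of $v$ in $U$ and $U^\perp$ are $v_U$ and $v_\perp$. Hypothesis (1) says that $A\mathcal W$ is the graph of a map $F:U\to U^\perp$ with $\|F\|_2\le t$. Hence

$$\|c_\perp\|_2\le t\|c_U\|_2\quad(c\in A\mathcal W),\qquad \|y_U\|_2\le t\|y_\perp\|_2\quad(y\perp A\mathcal W). \tag{4}$$

Matrices are complex and arithmetic is exact.

## 2 Augmented methods and matrix-vector products

**Definition 2.1** *An $m$-product method receives $b$, a basis $W$ of $\mathcal W$, the matrix $AW$, and the parameters of the problem class. It forms $m$ products $Av$ with adaptively chosen vectors $v$ and returns a vector $x$. All other computation is free.*

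Neither the vectors $v$ nor the output need lie in a Krylov subspace. The definition therefore covers restarted and block methods, and methods that improve $\mathcal W$ as they run.

Our lower bounds hide a block $S$ inside $A$. The first lemma limits what can be learned about $S$. Part (a) is Nemirovsky's argument [9], and part (b) follows the reduction to block Krylov subspaces in [1]; see also [3]. We give the proof because exact constants are needed.

**Lemma 2.1** *Let $\sigma_1,\dots,\sigma_d$ be distinct nonzero numbers, and let $\ell_1,\dots,\ell_d$ be nonzero numbers with*

$$q(0)=\sum_i\ell_i\,q(\sigma_i)\quad\text{for all }q\in\mathbb P_{m+1}. \tag{5}$$

*Put $L=\sum|\ell_i|$, let $h$ be positive on the $\sigma_i$, and let $g\in\mathbb C^p$ be a unit vector. An algorithm receives $g$, forms $m$ products with an unknown normal matrix $S$ with spectrum $\{\sigma_i\}$, and returns $y$. Let $e(S)=\|g-Sy\|_{h(S)}/\|g\|_{h(S)}$.*

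*(a) If the algorithm is deterministic and $p\ge d+m+1$, then $e(S)\ge1/L$ for some $S$.*

*(b) If it is randomized, $0<\delta<1$ and $p\ge5d(m+1)/\delta^2$, then for some $S$ we have $e(S)\ge(1-\delta)/L$ with probability at least $1-\delta$.*

**Proof.** Take a diagonal $S_0$ with spectral projectors $P_1,\dots,P_d$, and a unit vector $g_0$ with $h(\sigma_i)\|P_ig_0\|_2^2$ proportional to $|\ell_i|$. The multiplicities, and auxiliary vectors $z_1,\dots,z_{m+1}$, are specified below. Let $Z$ be the smallest $S_0$-invariant subspace containing the $z_j$.

We set $S=Q^HS_0Q$ and build the unitary matrix $Q$ during the run. At each stage $Q$ is an isometry from a subspace $V$ onto a subspace $V'$, starting with $Qg=g_0$.

Suppose the algorithm presents its $j$th vector $v$, the output counting as number $m+1$. If $v\notin V$, extend $Q$ by mapping the normalized component of $v$ orthogonal to $V$ to the normalized component of $z_j$ orthogonal to $V'$. For $j\le m$, extend $Q^{-1}$ isometrically to $S_0Qv$ if necessary, and answer $Q^{-1}S_0Qv$. At the end, complete $Q$ to a unitary matrix.

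After $j$ products, $V'\subset K_{j+1}(S_0,g_0)+Z$. Therefore $Q(g-Sy)\in q(S_0)g_0+Z$ for some $q\in\mathbb P_{m+1}$ with $q(0)=1$. Let $s_i$ be the squared sine of the angle between $P_ig_0$ and $P_iZ$. By (5) and the Cauchy–Schwarz inequality,

$$e(S)^2\ge\frac1L\sum_i|\ell_i|\,s_i\,|q(\sigma_i)|^2\ge\frac1{L^2Y},\qquad Y=\frac1L\sum_i\frac{|\ell_i|}{s_i}\ge1 .$$

For (a), give $\sigma_1$ multiplicity $p-d+1\ge m+2$. Take for the $z_j$ orthonormal eigenvectors for $\sigma_1$ that are orthogonal to $g_0$. Each $z_j$ is orthogonal to $V'$ when it is needed, and $Y=1$.

For (b), give each $\sigma_i$ a multiplicity $n_i\ge\lfloor p/d\rfloor$. Take independent standard Gaussian $z_j$, and make all other extensions uniformly at random. For fixed random choices of the algorithm, this samples $Q$ one direction at a time from Haar measure conditioned on $Qg=g_0$. So $Q$ is independent of those choices.

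Each $P_iZ$ is a uniformly distributed subspace of dimension $m+1$ in its eigenspace. Thus $s_i$ has the distribution $\mathrm{Beta}(n_i-m-1,m+1)$, and

$$\mathbb E[1/s_i]-1=\frac{m+1}{n_i-m-2}\le\delta^2 .$$

By Markov's inequality applied to $Y-1$, we have $Y\le1+\delta$ with probability at least $1-\delta$. Averaging over $Q$ gives a fixed $S$ with the stated property. ∎

The next lemma embeds $S$ so that $AW$ reveals nothing about it.

**Lemma 2.2** *Let $\alpha,\tau>0$, let $B=\beta_0I+\beta_1S$ with known scalars $\beta_0,\beta_1$, and put*

$$A=\begin{pmatrix}\alpha I&B\\ \alpha\tau I&\tau B+S\end{pmatrix},\qquad W=\begin{pmatrix}I\\0\end{pmatrix},\qquad b=\frac1{1+\tau^2}\begin{pmatrix}-\tau g\\ g\end{pmatrix}.$$

*Then $AW$ does not depend on $S$, and a product with $A$ can be formed from one product with $S$. Every $x=(x_1,x_2)$ satisfies*

$$\frac{\|b-Ax\|_2}{\|b\|_2}\ge\frac{\|g-Sx_2\|_2}{\|g\|_2}.$$

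**Proof.** The first two claims are read off from $A$. The map $(-\tau I,\ I)$ has norm $\sqrt{1+\tau^2}$ and sends $b-Ax$ to $g-Sx_2$. Finally, $\|b\|_2=\|g\|_2/\sqrt{1+\tau^2}$. ∎

## 3 Hermitian case

Let $\mathcal H_p(\kappa,\epsilon)$ be the class of pairs $(A,\mathcal W)$, of any order $n>p$, such that $A$ is Hermitian,

$$0<\lambda_1\le\dots\le\lambda_p\le1\le\lambda_{p+1}\le\dots\le\lambda_n\le\kappa,$$

and (1) holds for a $p$-dimensional invariant subspace $U$ belonging to $\lambda_1,\dots,\lambda_p$. Up to scaling, this is the setting of (2). We write $x_*=A^{-1}b$.

### 3.1 Basic results

The upper and lower bounds will meet in the function

$$k(\xi)=\kappa\,\frac{\kappa-\xi+t^2\xi(\kappa-1)}{\kappa-\xi+t^2\xi^2(\kappa-1)},\qquad 0<\xi\le1 .$$

Put $f_\nu(\lambda)=\lambda(\nu\lambda-\kappa)/(\kappa-\lambda)$. Clearing denominators shows that

$$\nu\ge k(\xi)\iff f_\nu(1)+t^2f_\nu(\xi)\ge0 . \tag{6}$$

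**Lemma 3.1** *The maximum of $k$ is attained in $(0,1)$ and equals $\kappa_*$. Moreover,*

$$\kappa<\kappa_*<\kappa\,\frac{1+\sec\theta}2 . \tag{7}$$

**Proof.** We have $k>\kappa$ on $(0,1)$ and $k(0+)=k(1)=\kappa$, so the maximum is interior and exceeds $\kappa$. For $\nu\ge\kappa$ and $u=1-\xi/\kappa$,

$$-f_\nu(\xi)=\kappa\Big(2\nu-1-\frac{\nu-1}u-\nu u\Big)\le\kappa\big(\sqrt\nu-\sqrt{\nu-1}\big)^2 .$$

Equality holds at $u=\sqrt{1-1/\nu}$, where $0<\xi<\kappa/\nu\le1$. By (6), the maximum of $k$ is the unique $\nu>\kappa$ with

$$(\nu-\kappa)\chi=t^2\kappa(\kappa-1),\qquad\chi=\big(\sqrt\nu+\sqrt{\nu-1}\big)^2 .$$

Substituting $\nu=(\chi+1)^2/(4\chi)$ gives $(\chi-2\kappa+1)^2=4\kappa(\kappa-1)(1+t^2)$. The root $\chi>1$ is the one in (3).

Finally, $\chi>4(\nu-1)\ge4\nu(\kappa-1)/\kappa$. Hence $4\nu(\nu-\kappa)<t^2\kappa^2$, which gives (7). ∎

Define the preconditioner

$$M=\kappa I-(\kappa I-A)W\big[W^H(\kappa I-A)W\big]^{-1}W^H(\kappa I-A). \tag{8}$$

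The inverse exists, since $Aw=\kappa w$ with $w\in\mathcal W$ implies $Aw\in U^\perp\cap A\mathcal W=\{0\}$. The matrix $M$ is a rank-$p$ modification of $\kappa I$ built from $W$ and $AW$. It is Kreĭn's extremal extension of $A|_{\mathcal W}$ [7], and also the block form of the symmetric rank-one quasi-Newton update. Since $M-A$ is a Schur complement of $\kappa I-A$,

$$MW=AW,\qquad A\preceq M\preceq\kappa I .$$

**Theorem 3.1** *For every pair in $\mathcal H_p(\kappa,\epsilon)$, the eigenvalues of $M^{-1}A$ lie in $[1/\kappa_*,1]$.*

**Proof.** Suppose that $Mv=\nu Av$ with $v\ne0$ and $\nu>\kappa_*$. Multiplying by $W^H$ and using $MW=AW$ shows that $v\perp A\mathcal W$. By (8), there is $w\in\mathcal W$ with

$$(\nu-1)Av=(M-A)v=(\kappa I-A)(v-w).$$

In an orthonormal eigenbasis of $A$, this gives $v_i=0$ when $\lambda_i=\kappa$, and $(v-w)_i=(\nu-1)\lambda_iv_i/(\kappa-\lambda_i)$ otherwise. The identity $v^HA(v-w)=v^HAv$ then reads

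$$\sum_{\lambda_i<\kappa}f_\nu(\lambda_i)|v_i|^2=0 .$$

Since $f_\nu>f_{\kappa_*}$ on $(0,\kappa)$, the same sum with $f=f_{\kappa_*}$ is negative.

On the other hand, $f\ge f(1)>0$ on $[1,\kappa)$, and $f\ge-f(1)/t^2$ on $(0,1]$ by (6). The sum is therefore at least $f(1)\big(\|v_\perp\|_2^2-\|v_U\|_2^2/t^2\big)$. This is nonnegative by (4), a contradiction. ∎

To pass from errors to residuals without involving $\lambda_1$, we need a bound on two oblique projectors.

**Lemma 3.2** *Assume (1). Let $G\succeq0$ leave $U$ invariant, with $G\succeq\mu I$ on $U$ and $G\preceq\mu I$ on $U^\perp$ for some $\mu>0$. Then the projector $Q_G$ onto $(GA\mathcal W)^\perp$ along $A\mathcal W$ exists, and $\|Q_G\|_2\le\sec^4\theta$.*

**Proof.** The form $G$ is positive definite on $A\mathcal W$. So $Q_G$ exists, and $e=Q_Gv$ minimizes $\|\cdot\|_G$ on $v+A\mathcal W$. This affine space contains $e'=v_\perp-Fv_U\in U^\perp$, and $\|e'\|_2\le\sec\theta\,\|v\|_2$. Applying (4) to $Ge$ gives

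$$\mu\|e_U\|_2\le\|Ge_U\|_2\le t\|Ge_\perp\|_2\le t\sqrt\mu\,\|e\|_G\le t\sqrt\mu\,\|e'\|_G\le t\mu\|e'\|_2 .$$

Since $e_\perp=e'+Fe_U$, we obtain $\|e\|_2^2\le\big(t^2+(1+t^2)^2\big)\|e'\|_2^2\le(1+t^2)^3\|e'\|_2^2$. ∎

Let $q(\lambda)=1-\lambda s(\lambda)$ be the Chebyshev polynomial of degree $m+1$ for $[1/\kappa_*,1]$, normalized by $q(0)=1$. As $s$ has degree $m$, the following is an $m$-product method.

**ALGORITHM 3.1** *Preconditioned Chebyshev iteration with Galerkin correction*

1. *Form $M$ from $W$ and $AW$ by (8).*
2. *Compute $x':=s(M^{-1}A)M^{-1}b$.*
3. *Return $x:=x'+W(W^HAW)^{-1}\big(W^Hb-(AW)^Hx'\big)$.*

**Corollary 3.1** *For every $p$ and every pair in $\mathcal H_p(\kappa,\epsilon)$, Algorithm 3.1 satisfies*

$$\frac{\|x_*-x\|_A}{\|x_*\|_A}\le\frac1{T_{m+1}(\gamma(\kappa_*))},\qquad \frac{\|b-Ax\|_2}{\|b\|_2}\le\frac{(1-\epsilon^2)^{-4}}{T_{m+1}(\gamma(\kappa_*))}.$$

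**Proof.** Write $T=T_{m+1}(\gamma(\kappa_*))$. The matrix $M^{-1}A$ is self-adjoint in the inner products of both $A$ and $M$. By Theorem 3.1, $q(M^{-1}A)$ has norm at most $1/T$ in each. Step 3 does not increase the $A$-norm error, so the first bound follows.

Let $\Pi$ be the orthogonal projector onto $(A\mathcal W)^\perp$. The residual is $Q_{A^{-1}}\Pi\,q(AM^{-1})b$. By Lemma 3.2 with $\mu=1$, it suffices to show that $\|q(M^{-1}A)\Pi\|_2\le\sec^4\theta/T$.

For nonzero $y\perp A\mathcal W$, let $e=Q_Gy$ with $G=\kappa A^{-1}-I$ and $\mu=\kappa-1$. Then $e\perp(\kappa I-A)\mathcal W$, so $Me=\kappa e$. Also $y^He=\|y\|_2^2$. Hence

$$\kappa\|y\|_2^2\ge\|y\|_M^2\ge\frac{|y^HMe|^2}{e^HMe}=\kappa\frac{\|y\|_2^4}{\|e\|_2^2}\ge\kappa\cos^8\theta\,\|y\|_2^2 .$$

The subspace $(A\mathcal W)^\perp$ is invariant under $M^{-1}A$, because it is the $A$-orthogonal complement of $\mathcal W$. The bound in the $M$-norm therefore gives the required bound in the 2-norm. ∎

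### 3.2 Lower bounds

We now construct an interval of matrices that share the same $W$ and $AW$. Fix $0<\xi<1$ and $0<\varphi<\pi/2$. In the basis $(\cos\varphi,\sin\varphi)$, $(-\sin\varphi,\cos\varphi)$, the matrix $\operatorname{diag}(\xi,1)$ becomes

$$\begin{pmatrix}\alpha&\alpha\tau\\ \alpha\tau&\alpha\tau^2+\sigma_-\end{pmatrix},\qquad \alpha=\xi\cos^2\varphi+\sin^2\varphi,\quad \alpha\tau=(1-\xi)\sin\varphi\cos\varphi,\quad\sigma_-=\frac\xi\alpha . \tag{9}$$

Computing the polar angle of the image of the first basis vector in both bases gives

$$\varphi+\arctan\tau=\arctan(\xi^{-1}\tan\varphi)=:\psi .$$

The larger eigenvalue of (9) becomes $\kappa$ when $\sigma_-$ is replaced by $\sigma_+=\kappa(\kappa-\alpha-\alpha\tau^2)/(\kappa-\alpha)$. Using $\alpha^2(1+\tau^2)=\xi^2\cos^2\varphi+\sin^2\varphi$, we find

$$\frac{\sigma_+}{\sigma_-}=\frac\kappa\xi\cdot\frac{\xi(\kappa-\xi)+(\kappa-1)\tan^2\varphi}{\kappa-\xi+(\kappa-1)\tan^2\varphi}. \tag{10}$$

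For $n'\ge0$, let $J$ consist of the first $p$ columns of $I_{p+n'}$. Put

$$D_-=\operatorname{diag}(\sigma_-I_p,I_{n'}),\qquad D_+=\operatorname{diag}(\sigma_+I_p,\kappa I_{n'}),$$

$$A_S=\begin{pmatrix}\alpha I_p&\alpha\tau J^H\\ \alpha\tau J&\alpha\tau^2JJ^H+S\end{pmatrix},\qquad W=\begin{pmatrix}I_p\\0\end{pmatrix}.$$

**Lemma 3.3** *If $D_-\preceq S\preceq D_+$, then $A_S$ has $p$ eigenvalues in $(0,1)$ and the rest in $[1,\kappa]$. The invariant subspace $U$ of the first group satisfies $\Theta(U,\mathcal W)\le\sin\varphi$ and $\Theta(U,A_S\mathcal W)\le\sin\psi$.*

**Proof.** We have $A_{D_-}\preceq A_S\preceq A_{D_+}\preceq\kappa I$. The eigenvalues of $A_{D_-}$ are $\xi$, with multiplicity $p$, and $1$. Also $\lambda_p(A_S)\le\alpha<1$, by testing on $\mathcal W$. This proves the first claim.

For the angles we use the argument of the $\tan\theta$ theorem [2]. Write a unit vector $w\in\mathcal W$ as $u\cos\varphi'+z\sin\varphi'$, with unit vectors $u\in U$, $z\in U^\perp$ and $0\le\varphi'\le\pi/2$. The vector $(A_S-\alpha I)w$ is orthogonal to $w$ and has norm $\alpha\tau$. The component of $z$ orthogonal to $w$ has norm $\cos\varphi'$. Therefore

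$$(1-\alpha)\sin\varphi'\le z^H(A_S-\alpha I)w\le\alpha\tau\cos\varphi'.$$

Since $\alpha\tau/(1-\alpha)=\tan\varphi$, we get $\varphi'\le\varphi$. The angle between $w$ and $A_Sw$ is $\arctan\tau$, so the angle between $A_Sw$ and $u$ is at most $\psi$. All three subspaces have dimension $p$, so these one-sided bounds also bound the gaps. ∎

Note that $x^HA_Sx=\alpha\|x_1+\tau J^Hx_2\|_2^2+x_2^HSx_2$. For $b=(0,g)$ the solution is $x_*=(-\tau J^HS^{-1}g,\ S^{-1}g)$, and so

$$\frac{\|x_*-x\|_{A_S}}{\|x_*\|_{A_S}}\ge\frac{\|g-Sx_2\|_{S^{-1}}}{\|g\|_{S^{-1}}}. \tag{11}$$

**Theorem 3.2** *Let $p\ge2m+3$. For every deterministic $m$-product method there are a pair in $\mathcal H_p(\kappa,\epsilon)$ of order $2p$ and a vector $b$ such that*

$$\frac{\|x_*-x\|_A}{\|x_*\|_A}\ge\frac1{T_{m+1}(\gamma(\kappa_*))}.$$

*If $0<\delta<1$ and $p\ge5(m+2)^2/\delta^2$, every randomized method has an instance on which its error is at least $1-\delta$ times this value, with probability at least $1-\delta$. Both statements also hold for the relative residual.*

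**Proof.** Choose $\xi$ with $k(\xi)=\kappa_*$, and take $\tan\varphi=\xi t$ and $n'=0$. Then $\psi=\theta$, and (10) gives $\sigma_+/\sigma_-=\kappa_*$. By Lemma 3.3, $(A_S,\mathcal W)$ lies in the class for every Hermitian $S$ with spectrum in $[\sigma_-,\sigma_+]$. By Lemma 2.2 with $B=\alpha\tau I$, a method for $A_S$ yields an algorithm that forms $m$ products with $S$ and returns $x_2$.

Let $\sigma_1,\dots,\sigma_{m+2}$ be the extremal points of $T_{m+1}$ shifted to $[\sigma_-,\sigma_+]$. Let $\ell_i$ be the values at zero of their Lagrange polynomials, so that (5) holds. The $\ell_i$ alternate in sign, as do the values $\pm1$ of the shifted polynomial. Thus $L=T_{m+1}(\gamma(\kappa_*))$.

For the error, apply Lemma 2.1 with $h(\sigma)=1/\sigma$ and use (11). For the residual, apply it with $h=1$ and use Lemma 2.2. ∎

Thus Algorithm 3.1 is exactly optimal in the $A$-norm when $p\ge2m+3$. The construction also shows why (1) is imposed on $A\mathcal W$.

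**Corollary 3.2** *Replace (1) by $\Theta(U,\mathcal W)\le\epsilon$ in the definition of the class, and let $p\ge2m+3$. However small $\epsilon>0$ is, the worst-case relative error and relative residual of every deterministic $m$-product method are at least one.*

**Proof.** Repeat the preceding proof with $\varphi=\theta$. As $\xi\to0$ the ratio (10) tends to infinity, so $L\to1$. ∎

### 3.3 Comparison results

The term $\epsilon$ in (2) is real for the subspace $K_m+\mathcal W$. To see this, take

$$A=\operatorname{diag}(\xi,d_1,\dots,d_m,1),\qquad A\mathcal W=\operatorname{span}\{e_1\cos\theta+e_n\sin\theta\},\qquad b=(1,\delta,\dots,\delta,0),$$

with distinct $d_i\in[1,\kappa]$. As $\xi\to0$, the subspace $AK_m$ tends to the span of the middle coordinate vectors. The minimal residual norm then tends to $\epsilon$, while $\|b\|_2$ is close to one for small $\delta>0$.

The usual remedy is to iterate with a projected matrix. Deflated CG [11, 14] uses $A-AW(W^HAW)^{-1}W^HA$ on $\mathcal W^\perp$. Deflated MINRES [4] uses $\Pi A\Pi$ on $(A\mathcal W)^\perp$.

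**Proposition 3.1** *On $\mathcal H_p(\kappa,\epsilon)$, the spectra of these two operators lie in $[2/(1+\sec\theta),\kappa]$ and $[\cos^2\theta,\kappa]$ respectively. Every finite subset of the interior of either interval is contained in the corresponding spectrum for some pair, with a suitable $p$.*

**Proof.** Both operators are bounded above by $\kappa$. The lower bound for the second follows from (4).

Let $(\mu,z)$ be an eigenpair of the first. Then $\mu z=Ay$, where $y\in z+\mathcal W$ and $y\perp A\mathcal W$. Thus $\|Ay\|_2^2=\mu\,y^HAy$, that is, $\sum\lambda_i(\lambda_i-\mu)|y_i|^2=0$. If $\mu<1$, then $\lambda(\lambda-\mu)$ is at least $-\mu^2/4$ everywhere and at least $1-\mu$ on $[1,\kappa]$. By (4), $1-\mu\le t^2\mu^2/4$, which means $\mu\ge2/(1+\sec\theta)$.

An interior value $\mu<1$ occurs for the first operator with $A=\operatorname{diag}(\mu/2,1)$ and $A\mathcal W$ spanned by $(1,\ 2\sqrt{1-\mu}/\mu)$. It occurs for the second with $A=\operatorname{diag}(\xi,1)$ and $A\mathcal W$ spanned by $(1,t)$, where $\xi\sin^2\theta+\cos^2\theta=\mu$. Values in $[1,\kappa]$ come from $1\times1$ blocks orthogonal to $\mathcal W$. Direct sums of these blocks complete the proof. ∎

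The worst-case condition numbers are therefore strictly ordered:

$$\kappa_*<\kappa\,\frac{1+\sec\theta}2<\kappa\sec^2\theta .$$

By (3), the ratio of the first two tends to one as $\kappa\to\infty$. So, for fixed $\epsilon$ and large $\kappa$, the dimension-independent rate of deflated CG is asymptotically optimal among all methods. That of deflated MINRES is not.

### 3.4 Subspaces of small dimension

Let $\mathcal E_{m,p}$ be the infimum, over deterministic $m$-product methods, of the worst-case relative $A$-norm error on $\mathcal H_p(\kappa,\epsilon)$. Put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\rho_*=\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1},\qquad c=\sqrt{\frac{2(\kappa-1)}{(\kappa+1)(\kappa_*-1)}} .$$

**Theorem 3.3** *For all $m\ge0$ and $p\ge1$, with $j=\min(m+1,\lceil p/2\rceil)$,*

$$c\,\rho_*^{\,j}\rho^{\,m+1-j}\le\mathcal E_{m,p}\le2\min\big(\rho_*^{\,m+1},\ \kappa_*^{\,p}\rho^{\,m-p}\big).$$

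**Proof.** The first upper bound follows from Corollary 3.1. The second is trivial for $m<p$, so let $m\ge p$. On $U^\perp$ we have $v^HAv\ge v^HMv/\kappa$, so at most $p$ eigenvalues $\mu$ of $M^{-1}A$ lie below $1/\kappa$. Each factor $1-\lambda/\mu$ has modulus at most $\kappa_*$ on $[1/\kappa,1]$. Multiplying these factors by the normalized Chebyshev polynomial of degree $m-p$ for that interval gives the bound for $m$ steps of CG preconditioned by $M$.

For the lower bound we use a tridiagonal chain, as in [10], made of two different sections. Choose $\xi$ and $\varphi$ as in Theorem 3.2, and let $d=m+2$ and $n'=2d$. We will choose orthonormal vectors $V=[u_1,\dots,u_d]$, with $u_i$ in the range of $J$ for $i\le\lceil p/2\rceil$ and orthogonal to that range otherwise. Then $D_\pm u_i=a_i^\pm u_i$, and the ratio $a_i^+/a_i^-$ is $\kappa_*$ in the first section and $\kappa$ in the second.

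Let $\Lambda$ be the Laplacian of the path on $d$ vertices and $N=\operatorname{diag}(2,4,\dots,4,2)$, so that $0\preceq\Lambda\preceq N$. With $\Delta=\operatorname{diag}(a_i^+-a_i^-)N^{-1}$, put

$$S=D_-+V\Delta^{1/2}\Lambda\Delta^{1/2}V^H,\qquad g=u_1 .$$

Then $D_-\preceq S\preceq D_+$, so Lemma 3.3 applies. As before, $A_SW$ does not depend on $S$, and each product with $A_S$ uses one product with $S$.

Let $v_1,\dots,v_m$ be the vectors multiplied by $S$, and let $v_{m+1}=x_2$. Once $v_i$ is presented, choose $u_{i+1}$ orthogonal to $u_1,\dots,u_i$ and $v_1,\dots,v_i$. This is possible because the space from which it is taken has dimension greater than $2i$. Since $\Lambda$ is tridiagonal, $Sv_i$ depends only on $u_1,\dots,u_{i+1}$, so the answers are consistent.

The range of $V$ is invariant under $S$. There $S$ is diagonally congruent to

$$H^{-1}=\Lambda+N\operatorname{diag}\big(a_i^-/(a_i^+-a_i^-)\big).$$

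This matrix has off-diagonal entries $-1$ and diagonal $(\gamma_1,2\gamma_2,\dots,2\gamma_{d-1},\gamma_d)$, where $\gamma_i=\gamma(a_i^+/a_i^-)$. Since $x_2\perp u_d$, we have $u_d^HS^{-1}(g-Sx_2)=u_d^HS^{-1}u_1$. By the Cauchy–Schwarz inequality, the right side of (11) is at least $|H_{1d}|/\sqrt{H_{11}H_{dd}}$.

The last column $h$ of $H$ is positive, and it satisfies $h_2=\gamma_1h_1$ and $h_{i+1}=2\gamma_ih_i-h_{i-1}$ for $1<i<d$. Write $2\gamma_i=\rho_i+1/\rho_i$, where $\rho_i$ is $\rho_*$ in the first section and $\rho$ in the second. The $\rho_i$ are nonincreasing, so induction gives $h_i/h_{i+1}\ge\rho_i$. Thus $H_{1d}\ge H_{dd}\,\rho_1\cdots\rho_{m+1}$.

Finally, $H_{dd}\ge1/\gamma_d\ge1/\gamma(\kappa)$, and $\Lambda\succeq0$ gives $H_{11}\le(\kappa_*-1)/2$. Hence $\sqrt{H_{dd}/H_{11}}\ge c$. ∎

For fixed $\kappa$ and $\epsilon$, the loss $\mathcal E_{m,p}/\rho^m$ against exact deflation therefore grows exponentially in $\min(p,m)$, and no faster. In particular, the conclusion of Theorem 3.2 does require $p$ to grow linearly with $m$.

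## 4 Case of non-Hermitian matrices

By (7), the Hermitian loss in condition number is of second order in $\epsilon$. Coupling between $U$ and $U^\perp$ changes this. Let $0<\omega<1$ and $\beta,\eta>0$. Define $\mathcal N_p(\omega,\beta,\eta,\epsilon)$ to be the class of pairs with $A$ nonsingular that satisfy (1) for a $p$-dimensional invariant subspace $U$, and such that, on $U\oplus U^\perp$,

$$A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad\|A_{11}\|_2\le\eta,\quad\|A_{12}\|_2\le\beta,\quad\|I-A_{22}\|_2\le\omega .$$

Exact deflation gives the rate $\omega$. As in Definition 2.1, products with $A^H$ are not available.

**Theorem 4.1** *Let $R=\omega+\beta\tan\theta$.*

*(a) Let $0<R'<\min(1,R)$, $\eta>0$ and $p\ge3m+4$. Every deterministic $m$-product method has relative residual at least $(R')^{m+1}$ on some instance in $\mathcal N_p$. If $0<\delta<1$ and $p\ge10(m+2)^2/\delta^2$, every randomized method has an instance with at least $1-\delta$ times this residual, with probability at least $1-\delta$.*

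*(b) Let $R<R''<1$. There are $\eta_0>0$ and $C$, independent of $m$, $p$ and $n$, such that for $\eta\le\eta_0$ an $m$-product method has relative residual at most $C(R'')^m$ on all of $\mathcal N_p$.*

**Proof.** (a) Choose positive $\omega'<\omega$, $\beta'<\beta$ and $\tau<t$ with $\omega'+\beta'\tau=R'$. Let $S$ be normal with spectrum on the circle $|\sigma-1|=R'$, so that $X=(I-S)/R'$ is unitary. Apply Lemma 2.2 with $B=\beta'X$. Diagonalizing $X$ turns $A$ into a direct sum of nonsingular matrices

$$\begin{pmatrix}\alpha&\beta'\zeta\\ \alpha\tau&1-\omega'\zeta\end{pmatrix},\qquad|\zeta|=1,$$

in each of which $A\mathcal W$ is spanned by $(1,\tau)$.

At $\alpha=0$ these matrices are triangular, with a simple eigenvalue zero and eigenvector $e_1$. The three norm bounds are then strict, and the angle between $e_1$ and $(1,\tau)$ is less than $\theta$. By continuity and compactness, a single small $\alpha>0$ puts the pair in $\mathcal N_p$ for all such $S$.

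It remains to choose the nodes. By the Poisson formula and Carathéodory's theorem, there are $d\le2m+3$ points $z_i$ on the unit circle and positive weights $\pi_i$ with $\sum\pi_iz_i^k=(R')^k$ for $0\le k\le m+1$. Applying this rule to the polynomial $z^{m+1}q(1-R'/z)$ gives (5), with $\sigma_i=1-R'/z_i$ and $L=(R')^{-(m+1)}$. Lemma 2.1 with $h=1$ proves (a).

(b) Put $G=I-A_{22}+FA_{12}$, so that $\|G\|_2\le R$. The condition $Aw\in A\mathcal W$ reads $(I-G)w_\perp=FA_{11}w_U$. Hence $\mathcal W$ is the graph of a map of norm at most $\eta_1=t\eta/(1-R)$, and $\|v_U\|_2\le\eta_1\|v_\perp\|_2$ for $v\perp\mathcal W$.

The map $\Phi v=v_\perp-Fv_U$ has kernel $A\mathcal W$, and $\Phi(I-A)v=Gv_\perp-F(I-A_{11})v_U$. For $v\perp\mathcal W$ we get

$$\|\Phi v\|_2\ge(1-t\eta_1)\|v_\perp\|_2,\qquad\|\Phi(I-A)v\|_2\le\big(R+t(1+\eta)\eta_1\big)\|v_\perp\|_2 . \tag{12}$$

For small $\eta$, the projector $Q$ onto $\mathcal W^\perp$ along $A\mathcal W$ therefore exists, and $\Phi Q=\Phi$.

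Alternate a Galerkin correction in $\mathcal W$ with a Richardson step. The residuals satisfy $r_{i+1}=(I-A)Qr_i$, and the iterate $x_{m+1}$ requires $m$ products. By (12), $\|\Phi r_{i+1}\|_2\le R''\|\Phi r_i\|_2$ for small $\eta$. The first inequality in (12) and $\|I-A\|_2\le1+\eta+\beta$ bound $\|r_{m+1}\|_2$ by a constant times $\|\Phi r_m\|_2$. Since $\|\Phi b\|_2\le\sec\theta\,\|b\|_2$, this proves (b). ∎

As the cluster shrinks to the origin, the optimal dimension-independent rate thus tends to $\min(1,\ \omega+\beta\tan\theta)$. When $\tan\theta\ge(1-\omega)/\beta$, no method can guarantee any reduction of the residual with a number of products independent of $p$.

## 5 Numerical example

The test matrix in [13] has $\kappa=40$ once its cluster is removed. The table evaluates the formulas of Section 3 for this value of $\kappa$; no solver was run. The last column is the least $m$ that guarantees a relative $A$-norm error of $10^{-8}$ for all $p$.

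| $\epsilon$ | deflated MINRES, $\kappa\sec^2\theta$ | deflated CG, $\kappa(1+\sec\theta)/2$ | optimal, $\kappa_*$ | least $m$ |
|---|---|---|---|---|
| $\to0$ | 40 | 40 | 40 | 59 |
| 0.28 | 43.40 | 40.83 | 40.82 | 60 |
| 0.60 | 62.50 | 45.00 | 44.94 | 63 |
| 0.80 | 111.11 | 53.33 | 53.17 | 69 |
| 0.96 | 510.20 | 91.43 | 90.78 | 90 |

At $\epsilon=0.6$ the bound (2) on the relative residual never falls below $0.6$. Used optimally, the same subspace costs four products more than an exactly invariant one.
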